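# NOISE THRESHOLDS AND A MINIMAX LOWER BOUND FOR ADAPTIVE GAUSSIAN MIXTURE AND CAPPED PARZEN-TYPE SAMPLERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee (2026) proved that elite samplers with a non-summable exploration floor converge, and placed the threshold of the adaptive Gaussian mixture (AGM) algorithm with bandwidth $a/(\log j)^g$ at $g=1/2$. We determine how far these guarantees extend when evaluations on $[-1,1]^n$ carry additive Gaussian noise and the elite set has a fixed size $M$. A floor $\{\delta_j\}$ makes the elites asymptotically optimal, for every sampler and every continuous objective, exactly when $\sum_{i<j}\delta_i=j\exp(-o(\sqrt{\log j}))$. For AGM with truncated kernels we consider $C^2$ objectives with finitely many critical points, all interior, and no outward slope at the boundary. Global convergence is guaranteed on this class exactly when $g<1/4$. For $g\le3/4$ the true values of the elites converge to a critical value. For $g>3/4$ the elites almost surely freeze at a non-critical point, on every objective in the class. Finally, consider all methods that use an observed value only if it ranks among the $M$ best so far, such as the tree-structured Parzen estimator (TPE) with a capped good set. For fixed dimension and noise level, their minimax regret after $N$ evaluations of a smooth strongly concave objective has exact order $1/(\sqrt M\log(eN/M))$.

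*Key words and phrases.* Noisy optimization, exploration floor, Gaussian mixture, tree-structured Parzen estimator, minimax lower bound.

## 1. Introduction

Elite samplers keep the best few observations and propose new points near them. AGM [2] centers a Gaussian mixture on the $M$ best points. TPE [3] adds a density model of the other points, and its common implementations, including the default of Optuna 4.x [4], cap the good set at 25 points [5]. Lee [1] analyzed these methods through a lower bound on the sampling density, the exploration floor, extending an $\epsilon$-greedy guarantee of [6]. That analysis assumes exact evaluations. It closes by proposing two extensions: noisy objectives and online adaptation of the bandwidth.

Under noise, the argument of [1] still shows that good points are visited. It does not show that they are kept, and the kept points are the ones that the algorithm reports and samples around. For independent sampling from a fixed full-support law, the best noisy observation is known to be consistent under Gaussian noise [7, 8]. Arnold and Beyer [9] studied how an overvalued parent affects local progress of the $(1+1)$ evolution strategy. Antipov and Doerr [10] proved that ignoring noise can be efficient on a discrete benchmark, and recent work adds uniform draws and replication to TPE [11]. For smooth strongly concave objectives, the minimax regret of unrestricted methods has order $N^{-1/2}$ [12, 13]. We know of no earlier threshold for vanishing floors or bandwidths under noise, and of no minimax rate for capped methods.

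We ask three questions. **RQ1 (floors):** which floors make the elite set optimal under Gaussian noise? **RQ2 (schedules):** what becomes of the threshold $g=1/2$? **RQ3 (adaptation):** how much can adaptive bandwidths or candidate ranking recover?

*First*, non-summability is far from sufficient. We compute the exact worst-case gap of every non-summable floor on continuous objectives (Theorem 3.1). Even the floor $2^{-n}j^{-0.01}$ guarantees nothing.

*Second*, on the smooth objectives of Assumption 2, noise of any positive size splits the threshold $1/2$ into $1/4$ and $3/4$ (Theorem 3.3 and Corollary 3.4). At $g=1/4$ we find the exact worst-case gap. Above $3/4$ the algorithm fails with probability one, even on $r(q)=-\|q\|^2$. This range includes the default exponent $g=1$ of [1], and a uniform component of polynomially vanishing weight does not repair it.

*Third*, on smooth strongly concave objectives, $N$ evaluations by a method with cap $M$ are worth $M\log^2(eN/M)$ unrestricted evaluations, up to constants depending on dimension and noise level (Theorem 3.6). No bandwidth, prior or ranking rule gives a capped TPE a worst-case regret of smaller order than $1/\log N$.

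Section 2 fixes the model, Section 3 develops the results, and Section 4 discusses their scope. The longer proofs are in Appendices A and B.

## 2. Preliminaries

2.1. **The AGM algorithm under noise.** We maximize $r$ on $Q=[-1,1]^n$ and write $r^*=\max_Q r$. The $j$th evaluation returns
$$V_j=r(q^j)+s\xi_j,\qquad s>0,$$
where $\xi_j$ is standard normal and independent of $q^j$ and the past. The *elites* at time $j\ge M$ are the $M$ points with the largest observed values. The *elite gap* $G_j$ is the maximum of $r^*-r(x)$ over the elites $x$.

Let $K_\sigma(x,\cdot)$ be the $N(x,\sigma^2I)$ density conditioned on $Q$. AGM starts from $M$ independent uniform points. Given elites $x_1,\dots,x_M$, it draws $q^{j+1}$ uniformly with probability $\pi_j$, and otherwise from
$$\frac1M\sum_{i=1}^M K_{\sigma_j}(x_i,\cdot),\qquad \sigma_j=\frac a{(\log j)^g},\quad a,g>0,\tag{1}$$
with $\sigma_1=\sigma_2$. Our $a$ is the constant $c\sqrt M$ of [1]. The weights $\pi_j\le1/2$ are deterministic, and $\pi_j=O(j^{-\alpha})$ for some $\alpha>0$. The choice $\pi_j=0$ gives pure AGM.

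2.2. **Assumptions.**

**Assumption 1.** *$r$ is continuous on $Q$.*

**Assumption 2.** *$r$ is $C^2$ on a neighborhood of $Q$. It has finitely many critical points in $Q$, all interior, and $q_l\,\partial_l r(q)\le0$ whenever $q\in Q$ and $|q_l|=1$.*

Under Assumption 2, every local maximizer on $Q$ is critical, hence interior and strict.

2.3. **Tools.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$, $H=-\log\bar\Phi$ and $h=H'$. We use the standard facts that $0<h'<1$ and that $z\le h(z)\le z+1$ for $z\ge0$. The letters $c,C$ denote positive constants that may change from line to line.

We also use Lévy's Borel–Cantelli lemma [14]. On the event that the conditional probabilities of adapted events have infinite sum, the number of occurrences is almost surely asymptotic to the partial sums.

**Lemma 2.1.** *Let a Borel set $B\subseteq Q$ be visited infinitely often almost surely, with $N_j(B)$ visits by time $j$. The largest and the $M$th largest of the $\xi_i$ at these visits both equal $\sqrt{2\log N_j(B)}+o(1)$ almost surely.*

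*Proof.* The noise variables at successive visits are independent standard normals. Fix $\varepsilon>0$. The series $\sum_m\bar\Phi(\sqrt{2\log m}+\varepsilon)$ converges, which gives the upper bound. Among $m$ variables, the number exceeding $\sqrt{2\log m}-\varepsilon$ is binomial with mean at least $e^{\varepsilon\sqrt{\log m}}$ for large $m$. By Chernoff's bound, the probability that it is below $M$ is summable in $m$. □

## 3. Convergence theory

3.1. **Exploration floors under noise.** As in [1], a sampler has the deterministic *floor* $\{\delta_j\}_{j\ge M}$ if the conditional density of $q^{j+1}$ is at least $\delta_j$ on $Q$. Suppose that $A_j=\sum_{M\le i<j}\delta_i\to\infty$, and set
$$\Gamma=s\limsup_{j\to\infty}\Big(\sqrt{2\log j}-\sqrt{2\log A_j}\Big)\in[0,\infty].$$

**Theorem 3.1** (Exact value of a floor)**.**

(a) *For every sampler with this floor and every continuous $r$, $\limsup_jG_j\le\Gamma$ almost surely.*

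(b) *For every $\Delta\in(0,\Gamma)$ there are a sampler with this floor and a continuous $r$ such that, almost surely at infinitely many times, every elite has true value $r^*-\Delta$.*

*Thus the floor guarantees $G_j\to0$ if and only if $\log(j/A_j)=o(\sqrt{\log j})$.*

*Proof.* (a) The observed value of an elite is at least the $M$th largest value observed in $B$. By Lemma 2.1 applied to $B$ and to $Q$, every elite $x$ at time $j$ satisfies
$$r(x)\ge\inf_Br-s\Big(\sqrt{2\log j}-\sqrt{2\log N_j(B)}\Big)-o(1).\tag{2}$$
Take $B=\{r>r^*-\varepsilon\}$, which has positive volume. Lévy's lemma gives $N_j(B)\ge cA_j$ eventually. Now let $\varepsilon\downarrow0$.

(b) Sample independently, uniformly on $Q$ with probability $2^n\delta_j$ and uniformly on $\{q_1\le0\}$ otherwise. Choose $r\ge0$ with maximum $\Delta$ and with $r=0$ on $\{q_1\le0\}$. For $B=\{q_1>0\}$ we have $N_j(B)\sim2^{n-1}A_j$, so the values observed in $B$ are at most $\Delta+s\sqrt{2\log A_j}+o(1)$. Every elite has observed value at least $s\sqrt{2\log j}-o(1)$. Since $\Delta<\Gamma$, infinitely often no elite lies in $B$.

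For the last claim, note that $\sqrt{2\log j}-\sqrt{2\log A_j}\asymp\log(j/A_j)/\sqrt{\log j}$. □

A summable floor also fails, because the sampler in (b) then visits $B$ only finitely often.

3.2. **Two thresholds for the log-decay schedule.** Put
$$\lambda=\frac s{2\sqrt2\,a^2}.$$

**Corollary 3.2.** *Under Assumption 1, AGM almost surely satisfies $G_j\to0$ if $g<1/4$, and $\limsup_jG_j\le4n\lambda$ if $g=1/4$.*

*Proof.* The squared diameter of $Q$ is $4n$, so AGM has the floor $\frac12(2\pi\sigma_j^2)^{-n/2}e^{-2n/\sigma_j^2}$, as in [1, Lemma 3.5]. For $g\le1/4$ this gives $\log(j/A_j)\le2na^{-2}(\log j)^{2g}+O(1)$. Apply Theorem 3.1(a). □

The next theorem describes what happens when the floor no longer suffices.

**Theorem 3.3** (Climbing, trapping and freezing)**.** *Run AGM on an objective satisfying Assumption 2, with any $M\ge1$ and $a,s>0$.*

(i) *If $g\le3/4$, the true values of all elites converge almost surely to one common critical value of $r$.*

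(ii) *Let $z$ be a local maximizer. If $1/4<g\le3/4$, all elites converge to $z$ with positive probability. The same holds at $g=1/4$ provided that*
$$r(y)-\lambda\|y-z\|^2<r(z)\quad\text{for all }y\in Q\setminus\{z\}.\tag{3}$$

(iii) *If $g>3/4$, all elites converge almost surely to one random point $x_\infty$. Its law has support $Q$, and almost surely $\nabla r(x_\infty)\ne0$. In particular, $r(x_\infty)<r^*$ almost surely.*

*Proof.* See Appendix A. □

The exponents have a simple informal explanation. An advantage $\Delta$ in true value multiplies the chance of entering the elite set by roughly $\exp(\Delta\sqrt{2\log j}/s)$. A jump of length $d$ costs a factor $\exp(-d^2(\log j)^{2g}/2a^2)$. These balance at $g=1/4$. Local climbing continues beyond that point: the $k$th entry moves the elites uphill by order $k^{1/2-2g}$ on average, and these moves become summable when $g>3/4$.

**Corollary 3.4** (Sharpness)**.** *On the class of objectives satisfying Assumption 2:*

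(a) *AGM has $G_j\to0$ almost surely for every objective if and only if $g<1/4$.*

(b) *At $g=1/4$, the bound $4n\lambda=\sqrt2\,ns/a^2$ cannot be lowered.*

(c) *If $r$ has a single critical point, then $\mathbb P(G_j\to0)$ equals $1$ for $g\le3/4$ and $0$ for $g>3/4$.*

*Proof.* For (b), fix $0<\Delta<4n\lambda$ and choose $0<t'<t<1$ with $\lambda(t+t')^2>\Delta/n$. Take a smooth $\psi$ with exactly three critical points in $[-1,1]$: a local maximum $\psi(-t)=0$, a global maximum $\psi(t)=\Delta/n$, and a minimum between them. Arrange that $\psi<0$ on $[-1,t']\setminus\{-t\}$. Then $\psi(y)<\lambda(y+t)^2$ for $y\ne-t$.

The objective $r(q)=\sum_l\psi(q_l)$ satisfies Assumption 2, and (3) holds at $z=(-t,\dots,-t)$. Hence $G_j\to\Delta$ with positive probability. Parts (a) and (c) follow from this example, Corollary 3.2 and Theorem 3.3. □

3.3. **The capped TPE family.** We now allow arbitrary adaptation.

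**Definition 3.5** (Capped method)**.** *A randomized sequential method is $M$-capped if it learns $V_j$ when $V_j$ is among the $M$ largest of $V_1,\dots,V_j$, and otherwise learns only that it is not. It may remember everything it learns and every location it queries. After $N$ evaluations it outputs any point $\hat q\in Q$.*

AGM with a bandwidth adapted to its improvement rate is $M$-capped. So is TPE with at most $M$ good points and with the other points weighted uniformly or by age. Its denominator model uses the locations of those points but not their values. The number of ranked candidates is unrestricted.

Let $\mathcal C$ consist of the $C^2$ functions on $Q$ with $|r|\le n+1$, $-3I\preceq\nabla^2r\preceq-I$, and maximizer in $[-\frac12,\frac12]^n$.

**Theorem 3.6** (Minimax rate)**.** *There are $c,C>0$, depending only on $n$ and $s$, such that for all $1\le M\le N$,*
$$\frac c{\sqrt M\log(eN/M)}\ \le\ \inf_{M\text{-capped}}\ \sup_{r\in\mathcal C}\ \mathbb E\big[r^*-r(\hat q)\big]\ \le\ \frac C{\sqrt M\log(eN/M)}.$$

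*Proof.* The upper bound is proved in Appendix B. For the lower bound put $\Lambda=\log(eN/M)$ and consider
$$r_\vartheta(q)=-\|q\|^2+\vartheta\varepsilon^2\sin(q_1/\varepsilon),\qquad|\vartheta|\le1,\quad0<\varepsilon\le1.$$
These functions lie in $\mathcal C$. We have $r_1\le0$ on $\{q_1\le0\}$, while $r_1(\varepsilon/4,0,\dots,0)>\varepsilon^2/6$. The mirror statement holds for $r_{-1}$.

*Information in one evaluation.* Divide all values by $s$, so that their means lie in $[-\omega,\omega]$ with $\omega=(n+1)/s$. Suppose the next query has mean $\mu$ and the current $M$th largest value is $u$. Put $z=u-\mu$. The score of the feedback with respect to $\mu$ is $\xi$ on $\{\xi>z\}$, and $\mathbb E[\xi\mid\xi\le z]$ otherwise. Its variance is
$$\mathcal I(z)=\mathbb E[\xi^2;\xi>z]+\varphi(z)^2/\Phi(z)\le1.$$
Since $\varphi(z)=\mathbb E[\xi;\xi>z]$, Cauchy–Schwarz gives $\mathcal I(z)\le2\mathbb E[\xi^2;\xi>z]$ for $z\ge0$.

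*Information raises the elite values.* Let $\chi(v)=(1+\omega+v)_+^4$, and let $\Psi_j$ be the sum of $\chi$ over the $M$ largest values at time $j$. The next increment of $\Psi$ is $(\chi(\mu+\xi)-\chi(u))_+$. As $\bar\Phi(x)\ge\varphi(x)/(1+x)$ for $x\ge0$, its conditional mean is
$$\int_z^\infty\chi'(\mu+x)\bar\Phi(x)\,dx\ \ge\ 4\int_{z_+}^\infty(1+x)^2\varphi(x)\,dx\ \ge\ \mathcal I(z).$$
The successive scores for $\vartheta$ are martingale differences, and $|\partial_\vartheta\mu|\le\varepsilon^2/s$. Hence the Fisher information of the whole transcript satisfies
$$I(\vartheta)\le\varepsilon^4s^{-2}\,(M+\mathbb E_\vartheta\Psi_N),$$
where the term $M$ accounts for the first $M$ evaluations.

*The elite values grow slowly.* Put $t=\sqrt{2\log(N/M)}$. Whatever the queries,
$$\Psi_N\le M\chi(\omega+t)+\sum_{j\le N}\big(\chi(\omega+\xi_j)-\chi(\omega+t)\big)_+.$$
For $y\ge0$ we have $N\bar\Phi(t+y)\le Me^{-y^2/2}$. Therefore
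$$\mathbb E_\vartheta\Psi_N\le M\chi(\omega+t)+M\int_0^\infty\chi'(\omega+t+y)e^{-y^2/2}\,dy\le CM\Lambda^2.$$

*Conclusion.* The total variation distance between the transcript laws for $\vartheta=\pm1$ is at most $\frac12\int_{-1}^1\sqrt{I(\vartheta)}\,d\vartheta\le C\varepsilon^2\sqrt M\Lambda$. Choose $\varepsilon^2=c/(\sqrt M\Lambda)$ so that this is at most $1/2$. Then $\mathbb P_1(\hat q_1\le0)+\mathbb P_{-1}(\hat q_1\ge0)\ge1/2$. On one of the two objectives, the regret exceeds $\varepsilon^2/6$ with probability at least $1/4$. □

**Remark 3.7** (Relation to earlier work). The two-point reduction is standard, and the case $M=N$ is the known rate of [12, 13]. Fisher information in the records of an independent sample was studied in [15]. The potential $\Psi$ is what handles adaptive queries and all $M$ at once.

## 4. Discussion and conclusion

For the elite set, the guarantees of [1] survive Gaussian noise only in a much smaller range. The floor must be nearly constant on average, and the bandwidth exponent must be below $1/4$. Adaptation cannot restore a polynomial minimax rate at a fixed cap. That requires a growing cap or the use of rejected values, for instance through averaging or regression.

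The results have limits. Theorems 3.1 and 3.3 concern the elite set, and do not exclude recovering the optimum from the full data afterwards. They are asymptotic on the slow scale $\log j$, and we have not quantified the trapping probabilities or run experiments. The hard instance in Theorem 3.6 depends on $M$ and $N$, and the matching method is built for the purpose. We do not claim that TPE attains its rate. Projected kernels and other noise laws remain open.

## Appendix A. Proof of Theorem 3.3

Replace $r$ by $r/s$, so that $s=1$, and let $|r|\le\omega$.

A.1. **The chain of entries.** Let $T_0=M$, and let $T_1<T_2<\cdots$ be the times at which a candidate enters the elite set. They are finite almost surely. *Round $k$* consists of the times $T_k<j\le T_{k+1}$.

Store the elites of round $k$ in slots $X_k=(x_{k,1},\dots,x_{k,M})$. Let $u_k$ be their smallest observed value and $I_k$ the slot holding it. The newcomer $Y_k=q^{T_{k+1}}$ takes that slot. Let $\mathcal G_k$ be generated by $X_0$, $(I_i,Y_i)_{i<k}$ and $(u_i,T_{i+1})_{i\le k}$. For AGM, include also whether each $Y_i$, $i\le k$, is a uniform draw. Thus $\mathcal G_k$ records the threshold but not which elite holds it.

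**Lemma A.1.** *Suppose the sampling law depends only on the time, on $X_0$, and on the pairs $(I_i,Y_i)$ of completed rounds. Let $f_k$ be the law from which the last candidate of round $k$ is drawn, and put $w_k(y)=\bar\Phi(u_k-r(y))$. Given $\mathcal G_k$, the variables $I_k$ and $Y_k$ are independent, with*
$$\mathbb P(I_k=i\mid\mathcal G_k)\propto h(u_k-r(x_{k,i})),\qquad\mathbb P(Y_k\in dy\mid\mathcal G_k)\propto w_k(y)f_k(dy).\tag{4}$$
*Moreover, there are independent standard exponential variables $E_i$ such that*
$$MH(u_k-\omega)\le E_0+\dots+E_k\le MH(u_k+\omega).\tag{5}$$

*Proof.* Put $\mathcal G_k^-=\sigma(\mathcal G_{k-1},I_{k-1},Y_{k-1})$, with $\mathcal G_0^-=\sigma(X_0)$ and $u_{-1}=-\infty$. Write $r_i=r(x_{k,i})$. We show by induction that, given $\mathcal G_k^-$, the observed elite values are independent $N(r_i,1)$ variables conditioned to exceed $u_{k-1}$. This is clear for $k=0$.

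If it holds at $k$, the joint density of $(u_k,I_k)$ at $(u,i)$, for $u>u_{k-1}$, is
$$h(u-r_i)\prod_l\frac{\bar\Phi(u-r_l)}{\bar\Phi(u_{k-1}-r_l)}.$$
Given this pair, the other values are independent and conditioned to exceed $u_k$. The course of round $k$ depends on the elite values only through $u_k$. Given its time and type, the accepted pair $(y,v)$ has law proportional to $f_k(dy)\varphi(v-r(y))\mathbf 1\{v>u_k\}\,dv$. This proves (4) and the induction step.

The variable $E_k=\sum_i[H(u_k-r_i)-H(u_{k-1}-r_i)]$ is the cumulative hazard of the minimum, so it is standard exponential given $\mathcal G_k^-$. By convexity of $H$, each bracket lies between its values at $r_i=\omega$ and at $r_i=-\omega$. Telescoping gives (5). □

By (5) and the strong law, $u_k\sim\sqrt{2k/M}$. Also, $u_k$ is within $\omega$ of the $M$th largest noise variable at time $T_{k+1}-1$. Lemma 2.1 then shows that the bandwidth $\tau_k=\sigma_{T_{k+1}-1}$ satisfies $\tau_k\sim a(k/M)^{-g}$. An entry at a large time $j$ requires $\xi_j>\sqrt{2\log j}-2\omega-1$. Since $\sum_jj^{-\alpha}\bar\Phi(\sqrt{2\log j}-C)<\infty$, only finitely many uniform draws enter.

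Fix $\varepsilon\in(0,1/2]$. A *regular chain from $K$* is an adapted process $(X_k,u_k,\tau_k)_{k\ge K}$ that obeys (4) with $f_k=M^{-1}\sum_iK_{\tau_k}(x_{k,i},\cdot)$ and always satisfies
$$\frac{u_k}{\sqrt{2k/M}},\ \ \frac{\tau_k}{a(k/M)^{-g}}\ \in[1-\varepsilon,1+\varepsilon].\tag{6}$$
With probability tending to one as $K\to\infty$, AGM coincides with a regular chain from $K$. To construct that chain, follow AGM until $\mathcal G_k$ reveals a uniform draw or a violation of (6), and from then on use the denominators in (6) as the parameters. We obtain two reductions.

**(R1)** A tail property that holds almost surely for all regular chains with large $K$ holds almost surely for AGM.

**(R2)** Suppose that for every large $K$ there is a ball $B\subset Q$ such that all regular chains with $X_K\in B^M$ have a given tail property with probability at least $1/2$. Then AGM has that property with positive probability.

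To prove (R2), consider the sampler that draws uniformly from $B$ up to time $T_K$ and follows AGM afterwards. The estimates above use only $(E_i)$, the noise, the coins that select uniform draws, and $T_k\ge k$. They therefore hold uniformly in $B$ and $K$, and this sampler has the property with positive probability for large $K$. Its law is absolutely continuous with respect to that of AGM, since $T_K<\infty$ and AGM has positive sampling densities.

From now on we work with a regular chain and large $K$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal G_k]$. The bounds on $h$ give $\mathbb P(I_k=i\mid\mathcal G_k)\ge1/(2M)$ and
$$u_k-\omega\le\frac d{dv}\log\bar\Phi(u_k-v)\le u_k+\omega+1\qquad(|v|\le\omega).\tag{7}$$

We need some elementary kernel bounds. If $x+Z\sim K_\tau(x,\cdot)$ and $\tau\le1$, the coordinates of $Z$ are independent truncated normals with normalizers at least $1/3$. Each has density at most $C/\tau$, and $\mathbb E\|Z\|^4\le C\tau^4$. The formula for a truncated normal mean gives
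$$x_l\,\mathbb EZ_l\le0,\qquad|\mathbb EZ_l|\le C\tau e^{-(1-|x_l|)^2/2\tau^2}.\tag{8}$$

A.2. **Climbing: proof of (i).** Put $S_k=\sum_ir(x_{k,i})$ and $R_k=S_k/M$. The *spread* is $\max_ir(x_{k,i})-\min_ir(x_{k,i})$. The chain (4) resembles a Moran model with selection [16], and the next inequality adapts the exponential martingale of that model. For $0<2\theta\le u_k-\omega$,
$$\mathbb E_ke^{-\theta(S_{k+1}-S_k)}\le\frac{M^{-1}\sum_ie^{\theta r(x_{k,i})}}{\big(\int e^{2\theta r}df_k\big)^{1/2}}.\tag{9}$$
Indeed, better elites are less likely to be removed, so the numerator bounds $\mathbb E_ke^{\theta r(x_{k,I_k})}$. By (7), $w_ke^{-2\theta r}$ is a nondecreasing function of $r$. Chebyshev's correlation inequality under the law proportional to $e^{2\theta r}f_k$ then gives $\mathbb E_ke^{-2\theta r(Y_k)}\le1/\int e^{2\theta r}df_k$. Jensen's inequality and independence yield (9).

*One kernel.* Let $W=r(x+Z)-r(x)=\nabla r(x)\cdot Z+O(\|Z\|^2)$. Assumption 2 implies $\operatorname{sign}(x_l)\,\partial_lr(x)\le C(1-|x_l|)$. With (8), this gives $\mathbb EW\ge-C\tau^2$.

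Fix $\gamma>0$. If $\|\nabla r(x)\|\ge\gamma$, then $\nabla r(x)\cdot Z$ has density at most $C/\tau$, so $\mathbb P(|W|\ge c\tau)\ge1/2$ for small $\tau$. Using $e^t\ge1+t+\frac13\min(t^2,1)$, we obtain for bounded $\theta\tau$
$$\mathbb Ee^{2\theta W}\ge1-C\theta\tau^2+c\,\theta^2\tau^2\,\mathbf 1\{\|\nabla r(x)\|\ge\gamma\}.\tag{10}$$

*One block of rounds.* For $L\le k\le4L$, take $\theta=c_0L^{\min(g,1/2)}$ with $c_0=1/(4\sqrt M)$. For large $L$, (9) applies, $\theta\tau_k$ is bounded and $\theta\tau_k^2$ is small. By (10) and Cauchy–Schwarz, the right side of (9) is at most $2$.

Let $J=[v_1,v_2]$ contain no critical value. We claim that for large $L$,
$$\mathbb E_ke^{-\theta(S_{k+1}-S_k)}\le\exp(-c\,\theta^2L^{-2g})\quad\text{when }R_k\in J.\tag{11}$$
Choose $\eta,\gamma>0$ with $\|\nabla r\|\ge\gamma$ on $\{v_1-\eta\le r\le v_2+\eta\}$. If the spread is below $\eta$, every elite lies in this set. Then (11) follows from (9) and (10), because $\theta\to\infty$. Otherwise, apply Cauchy–Schwarz in the numerator of (9) to all terms except the smallest. This bounds (9) by $(1+o(1))(\sqrt{1-1/M}+e^{-\theta\eta})$, which stays below a constant less than one. Since $\theta^2L^{-2g}\le c_0^2$, (11) follows again.

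*No lingering.* For $g\le3/4$ we have $\theta L^{1-2g}\ge c_0$. Iterating (11) and applying Markov's inequality,
$$\mathbb P(R_k\in J\text{ for all }L\le k\le2L)\le\exp\big(\theta[M(v_2-v_1)-cc_0]\big).\tag{12}$$
The constant $c$ in (11) remains valid when $J$ shrinks. So every non-critical value is the center of arbitrarily small intervals $J$ for which the bracket in (12) is negative. Call these intervals *short*.

*No descent.* A *descent* is a pair $k<k'$ with $R_k\ge v_2$, $R_{k'}\le v_1$, and $R_i\in(v_1,v_2)$ for $k<i<k'$. Fix $k\in[L,2L)$. Stop $e^{-\theta(S_i-S_k)}$, $i\ge k+1$, at the first $i$ with $R_i\notin(v_1,v_2)$ or at $4L$. By (11) this is a supermartingale, and its initial mean is at most $2$. Hence a descent starts in $[L,2L)$ and ends by $4L$ with probability at most $2Le^{-\theta M(v_2-v_1)}$. A descent that ends later stays in $J$ throughout $[2L,4L]$, which (12) controls. Summing over dyadic blocks gives, for short $J$,
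$$\mathbb P(\text{some descent starts at }k\ge L)\to0\qquad(L\to\infty),\tag{13}$$
uniformly over regular chains from $K\le L$.

Apply (12) and (13) to countably many short intervals whose interiors form a base for the non-critical values. By (13), $R_k$ converges. By (12), its limit is critical.

Finally, suppose the spread is at least $\eta$ in round $k$. Independence of $I_k$ and $Y_k$ gives $|S_{k+1}-S_k|\ge\eta/2$ with conditional probability at least $1/(2M)$. As $S_k$ converges, Lévy's lemma shows that there are only finitely many such rounds. The spread thus tends to zero, and (R1) proves (i).

A.3. **Trapping: proof of (ii).** Choose a closed ball $U\subset Q$ centered at $z$ on which $z$ is the only maximizer. Suppose all elites are within $\rho$ of $z$, where $2\rho$ is less than the radius of $U$.

By (7), $\log(w_k(y)/w_k(z))=u_k(r(y)-r(z))+O(1)$. For large $k$, the law $f_k$ puts mass at least $1/2$ within $2\rho$ of $z$. The density of $Y_k$ at $y\notin U$ is therefore at most
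$$C\tau_k^{-n}\exp\Big(u_k\big[r(y)-r(z)-\lambda_k(\|y-z\|-\rho)^2+C\rho\big]\Big),\qquad\lambda_k=\frac1{2\tau_k^2u_k}.$$
If $g>1/4$, then $\lambda_k\to\infty$. If $g=1/4$, then $\lambda_k\ge\lambda(1+\varepsilon)^{-3}$ and (3) holds. In both cases we can fix $\rho$ and $\varepsilon$ so small that the bracket is at most $-c$ outside $U$ for large $k$. Thus
$$\mathbb P(Y_k\notin U\mid\mathcal G_k)\le e^{-c\sqrt k}.\tag{14}$$

Choose a short interval $[v_1,v_2]$ just below $r(z)$, with no critical value in $[v_1,r(z))$. Take it so close to $r(z)$ that $X_k\in U^M$ and $R_k>v_1$ force every elite within $\rho$ of $z$. This is possible because the deficits $r(z)-r(x_{k,i})$ are then nonnegative and sum to less than $M(r(z)-v_1)$.

Start the chain in a ball $B\subset U$ on which $r>v_2$. By (13) and (14), with probability tending to one as $K\to\infty$, we have $R_k>v_1$ and $X_k\in U^M$ for all $k\ge K$. On this event the limit found in Section A.2 must be $r(z)$, so all elites converge to $z$. Apply (R2).

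A.4. **Freezing: proof of (iii).** Let $g>3/4$. By (7), $\log w_k$ has Lipschitz constant at most $C\sqrt k\le1/\tau_k$. Hence $\int K_{\tau_k}(x,y)w_k(y)\,dy\asymp w_k(x)$. The law of $Y_k$ is a mixture over $i$ of densities bounded by
$$C\tau_k^{-n}\exp(-t^2/2+t),\qquad t=\|y-x_{k,i}\|/\tau_k.\tag{15}$$

*The elites cluster.* Let $D_k$ be their diameter, and put $d_k=D_k+k^{-g}$. We claim that for $k\ge L\ge K$,
$$(\mathbb E_Ld_k^4)^{1/4}\le Ce^{-c(k-L)}D_L+Ck^{-g}.\tag{16}$$
This is trivial for $M=1$. Otherwise let $x^\circ$ be an elite of largest true value in round $k$. Consider the event that $M-1$ successive newcomers fall within $k^{-g}$ of $x^\circ$ and replace the other original elites.

Along this event, every elite has true value at most $r(x^\circ)+Ck^{-g}$, and so has weight $w$ at most $Cw(x^\circ)$. Each required step therefore has conditional probability at least $c$. On the event, $D_{k+M-1}\le2k^{-g}$. In all cases $D_{i+1}\le D_i+\operatorname{dist}(Y_i,X_i)$. By (15) and Minkowski's inequality,
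$$(\mathbb E_kD_{k+M-1}^4)^{1/4}\le(1-c)D_k+Ck^{-g}.$$
Iteration proves (16). In particular, $d_k\to0$ almost surely.

*The motion of the mean.* Let $\bar x_k$ be the mean of the elites, and let $P,P'$ be independent auxiliary draws from $f_k$. Write
$$\bar x_{k+1}-\bar x_k=\zeta_k+b_k+t_k,$$
where $\mathbb E_k\zeta_k=0$ and
$$Mt_k=\mathbb E_kP-\bar x_k,\qquad Mb_k=\mathbb E_k(Y_k-P)-\mathbb E_k(x_{k,I_k}-\bar x_k).$$
The following bounds hold, the last for each fixed $\rho>0$:
$$\mathbb E_k\|\zeta_k\|^2\ge ck^{-2g},\qquad\mathbb E_k\|\zeta_k\|^4\le Cd_k^4,\tag{17}$$
$$\|b_k\|\le C\sqrt k\,d_k^2\big(\|\nabla r(\bar x_k)\|+d_k\big),\tag{18}$$
$$|t_{k,l}|\le C_\rho d_k^3\quad\text{if }|\bar x_{k,l}|\le1-\rho.\tag{19}$$

Bound (17) follows from (15) and the independence of $I_k$ and $Y_k$. For (18), use
$$\mathbb E_k(Y_k-P)=\frac{\mathbb E_k[(P-P')(w_k(P)-w_k(P'))]}{2\,\mathbb E_kw_k(P)}$$
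and $|w-w'|\le(w+w')|\log w-\log w'|$. By (7), the norm of the left side is at most $C\sqrt k\,\mathbb E_k[\|Y_k-P'\|\,|r(Y_k)-r(P')|]$. Expanding $r$ about $\bar x_k$ and using (15) gives the required bound. The other part of $b_k$ is at most $CD_k$ times the spread, because $h$ is Lipschitz and at least $1$ on the relevant range. The spread is at most $CD_k(\|\nabla r(\bar x_k)\|+D_k)$, so (18) follows. Finally, (19) follows from (8) if $D_k\le\rho/2$, and is trivial otherwise.

*Convergence.* Since $\sum_kk^{1/2-2g}<\infty$, (16)–(18) show that $\sum\zeta_k$, $\sum\|b_k\|$ and $\sum d_k^3$ converge almost surely. Also $t_k\to0$, so the increments of $\bar x_k$ vanish.

If a coordinate of $\bar x_k$ failed to converge, it would cross some compact subinterval of $(-1,1)$ infinitely often. By (19), its increments inside that interval agree with the terms of a convergent series. This contradicts the Cauchy criterion. Hence all elites converge to a point $x_\infty$.

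*Full support.* Fix an interior point $z$, and start in the ball of radius $K^{-g}$ about it. Then (16) gives $\mathbb Ed_k^4\le Ck^{-4g}$, uniformly in $K$. Stop the mean when it leaves a fixed small ball about $z$. By (17)–(19) and Doob's inequality, its expected maximal displacement is $O(K^{1/2-g}+K^{3/2-2g})=o(1)$. By (R2), the law of $x_\infty$ under AGM charges every neighborhood of $z$.

*No critical limit.* We compare fluctuation with drift, as in nonconvergence proofs for stochastic approximation [17]. Fix a critical point $z$ and put
$$\mathcal A=\{x_\infty=z\},\qquad v_L=L^{1/2-g},\qquad Z_L=\sup_{k\ge L}\|\bar x_k-z\|.$$
On $\mathcal A$, for all large $L$, (18) and (19) give
$$\sum_{k\ge L}\|b_k+t_k\|\le\alpha_LZ_L+\gamma_L,\qquad\alpha_L=C\sum_{k\ge L}\sqrt k\,d_k^2,\quad\gamma_L=C\sum_{k\ge L}\sqrt k\,d_k^3.$$
By (16), $\mathbb E\alpha_L\to0$ and $\mathbb E\gamma_L=o(v_L)$. By Doob's inequality, $\sup_{k\ge L}\|\sum_{i\ge k}\zeta_i\|=O_{\mathbb P}(v_L)$.

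On $\mathcal A$ we have $z-\bar x_k=\sum_{i\ge k}(\zeta_i+b_i+t_i)$. Taking the supremum over $k\ge L$ and absorbing $\alpha_LZ_L$ gives $Z_L\mathbf 1_{\mathcal A}=O_{\mathbb P}(v_L)$. The same identity at $k=L$ then yields
$$\Xi_L\mathbf 1_{\mathcal A}=o_{\mathbb P}(v_L),\qquad\Xi_L:=\bar x_L-z+\sum_{k\ge L}\zeta_k.\tag{20}$$

The event $\{D_L\le v_L\}$ has probability tending to one. On it, (16), (17) and Burkholder's inequality give
$$\mathbb E_L\|\Xi_L\|^2\ge\|\bar x_L-z\|^2+cv_L^2,\qquad\mathbb E_L\|\Xi_L\|^4\le C\big(\|\bar x_L-z\|^2+v_L^2\big)^2.$$
By the Paley–Zygmund inequality, $\mathbb P(\|\Xi_L\|\ge cv_L\mid\mathcal G_L)\ge c$ there. Since $\mathbb P(\mathcal A\mid\mathcal G_L)\to\mathbf 1_{\mathcal A}$ in $L^1$,
$$\liminf_L\mathbb P\big(\mathcal A\cap\{\|\Xi_L\|\ge cv_L\}\big)\ge c\,\mathbb P(\mathcal A).$$
The left side is zero by (20), so $\mathbb P(\mathcal A)=0$. There are finitely many critical points, and (R1) completes the proof. □

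## Appendix B. The upper bound in Theorem 3.6

The method is a Kiefer–Wolfowitz iteration [18] in which the direction of the next entry replaces a finite difference. Rescale to $s=1$, with $|r|\le\omega$. Constants depend only on $n$ and the original $s$. Put $\Lambda=\log(eN/M)$, and suppose first that $\Lambda\ge\Lambda_0$, a large constant.

*The method.* Let $K=\lfloor M\Lambda/16\rfloor$ and $\tau=c_1M^{-1/4}\Lambda^{-1/2}$, where $c_1\le1/2$ is small. Sample uniformly up to time $T_K$, and set $m_K=0$. In round $k\in[K,2K)$, repeatedly query $m_k+\tau Z$, with a fresh $Z$ uniform on the $2n$ signed coordinate vectors. If $Z_k$ is the direction that enters, put
$$m_{k+1}=\Pi(m_k+\eta_kZ_k),$$
where $\Pi$ is projection onto $[-\frac12,\frac12]^n$ and $\eta_k$ is given below. Output $m_{2K}$, or the origin if the budget runs out first. This method is $M$-capped, and Lemma A.1 applies to it.

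*Thresholds and budget.* By Chebyshev's inequality, with probability at least $1-C/K$ we have $\sum_{i\le K}E_i\ge K/2$ and $\sum_{i<2K}E_i\le4K$. For large $\Lambda_0$, (5) then gives
$$H(u_k+\omega)\le\Lambda/2\quad(k<2K),\qquad\sqrt\Lambda/6\le u_k\le\sqrt\Lambda\quad(K\le k<2K).\tag{21}$$
In a round satisfying the first bound, each candidate enters with probability at least $e^{-\Lambda/2}$. The total length of such rounds is stochastically dominated by a sum of $2K$ independent geometric variables of mean $e^{\Lambda/2}$. Also $4Ke^{\Lambda/2}\le N-M$. By Chebyshev's inequality again, (21) holds and the budget suffices, except with probability $C/K$.

*Drift.* Suppose $u_k$ satisfies the second bound in (21). Put $\beta=h(u_k-r(m_k))\asymp\sqrt\Lambda$ and $p=\nabla r(m_k)$. Since $h$ is Lipschitz and $\beta\tau\le Cc_1$, each direction $z$ satisfies
$$\frac{w_k(m_k+\tau z)}{w_k(m_k)}=1+\beta\tau\,p\cdot z+O\big(\beta\tau^2+\beta^2\tau^2\|p\|^2\big).$$
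These $2n$ ratios have a sum $W\asymp1$. By (4),
$$\mathbb E_kZ_k=\frac{2\beta\tau}W\big(p+O(\tau+c_1\|p\|^2)\big).$$
Let $e_k=m_k-q^*$, where $q^*$ is the maximizer. The Hessian bounds give $p\cdot e_k\le-c\|e_k\|^2$ and $\|p\|\le C\|e_k\|\le C$. For small $c_1$ there is thus a constant $c_2>0$ with
$$e_k\cdot\mathbb E_kZ_k\le\tau\sqrt\Lambda\,\big(-c_2\|e_k\|^2+C\tau^2\big).$$

Set $i=k-K+2$ and $\eta_k=1/(c_2\tau\sqrt\Lambda\,i)$. Let $y_i$ be the expectation of $\|e_k\|^2$ restricted to the event that $u_K,\dots,u_{k-1}$ satisfy (21). Projection does not increase the distance to $q^*$, so
$$y_{i+1}\le\Big(1-\frac2i\Big)y_i+\frac{C\tau^2}i+\frac C{\tau^2\Lambda i^2}.$$
Induction gives $y_i\le C\tau^2+C/(\tau^2\Lambda i)$ for $i\ge3$. At $i=K+2$, both terms are $O(1/(\sqrt M\Lambda))$. The regret is at most $C\|e_{2K}\|^2$, and the exceptional event adds at most $C/K$. This proves the bound when $\Lambda\ge\Lambda_0$.

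If $\Lambda<\Lambda_0$, use the smaller cap $M'=\lfloor Ne^{-\Lambda_0}\rfloor$, since an $M'$-capped method is also $M$-capped. If $M'\ge1$, then $M'\ge cM$ and $\log(eN/M')\ge\Lambda_0$, so the case just proved applies. If $M'=0$, then $N$ is bounded and the claim is trivial. □
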